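# Multi-way Compressed Sensing in Polynomial Time at the Identifiability Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sidiropoulos and Kyrillidis showed that the sparse loadings of a rank-$F$ tensor can be identified after each mode is compressed separately. Their decoder first decomposes the compressed tensor, and the known polynomial-time guarantees for that step need about $F^2$ samples, however sparse the loadings are. We remove this obstacle by changing one compression matrix. Consider three-way tensors whose loading matrices have bounded condition number and at most $n_a,n_b,n_c$ nonzeros per column, with otherwise arbitrary supports and values. Any method that recovers them from an $L\times M\times N$ compression needs $L\ge n_a$, $M\ge n_b$, $N\ge n_c$ and $\min(LM,LN,MN)\ge F$. We prove that the same inequalities, strengthened by logarithmic factors, suffice for stable recovery in polynomial time. For $n$-sparse loadings, the optimal side of a compressed cube is therefore $\max(n,\sqrt F)$ up to logarithms, with or without a polynomial bound on computation.**

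Keywords: Compressed sensing, CANDECOMP / PARAFAC, overcomplete tensor decomposition, heavy-tailed projections

## I. Introduction

Compressed sensing of vectors rests on two facts: few measurements determine a sparse signal, and an efficient, stable decoder needs only a logarithmic factor more [1]. Sidiropoulos and Kyrillidis [2] gave a tensor counterpart of the first fact. They compressed each mode of a rank-$F$ tensor with $n$-sparse loadings by a random matrix, and proposed to fit a PARAFAC model to the small tensor and then decompress its loadings. They noted that the fitting step has no computational guarantee.

A polynomial gap has remained between what is identifiable and what can be computed. By generic uniqueness [3], a compressed cube of side $O(\max(n,\sqrt F))$ determines the loadings; see also [4]. Efficient decomposition is known in four settings:

- under Kruskal's condition [5];
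- for formats of order $\sqrt F\times\sqrt F\times F$ [6], [7];
- for generic cubes of side slightly above $F/2$ [8];
- for random symmetric cubes of side about $F^{2/3}$ [9].

Each needs about $F^2$ samples or more. There is evidence that the exponent $2/3$ is a computational barrier [10], and the known algorithms that pass it by a power of $F$ take superpolynomial time [11].

Here we close the gap, up to logarithmic factors, for all well-conditioned sparse loadings and all compressed formats. The idea is to let sparsity simplify the decomposition itself. We give one compression matrix sparse, heavy-tailed entries. Each component is then prominent in only a few slabs of the compressed tensor, and each slab has low numerical rank, even when $F$ is nearly the square of the side. Comparing logarithmically many slabs isolates a component, and a pruned search finds the right slabs in polynomial time.

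Among related results, [4] and the tensor guarantees of [12] rely on decomposing the compressed tensors, with full-column-rank compressed factors in [12]. Reference [13] proves recoverability from unstructured measurements, without an efficient decoder. Reference [14] recovers sparse, incoherent components from independent rank-one measurements, and [15] uses $\ell_2$ sampling to sketch sparse low-rank matrices.

Several of our tools are borrowed. Sparse Pareto projections appear in [16], and heavy-tailed scaling is the basis of precision sampling [17]. Separating components by their ratios across slabs is classical [18], and our search is in the spirit of [19]. The refinement stage uses the tangent-space conditioning of [20] and fresh samples at each iteration, as in [21].

**Notation:** $a_f$ is the $f$-th column of $A$, and $A_T$ is the submatrix of columns indexed by $T$. The symbols $\circ$ and $\odot$ denote the outer and Khatri-Rao products, and $[A,B,C]=\sum_f a_f\circ b_f\circ c_f$. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm col}$ are the spectral norm, the Frobenius norm and the largest column norm, and $\sigma_j$ is the $j$-th largest singular value. For vectors, tensors and tuples of matrices, $\|\cdot\|$ is the Euclidean norm of all entries. The restriction of a vector $c$ to an index set $\mathcal E$ is $c|_{\mathcal E}$. We count real arithmetic operations, with the singular value decomposition as a polynomial-cost primitive.

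## II. Model and preliminaries

**Model:** Fix $\kappa\ge1$. Let $\mathcal M$ be the set of real $I\times J\times K$ tensors $X=[A,B,C]$ with $F$ components such that:

- the columns of $A,B,C$ have at most $n_a,n_b,n_c$ nonzeros, respectively;
- all $F$ singular values of each of $A,B,C$ lie in $[1,\kappa]$.

Component weights are absorbed in the loadings. We order the modes so that $n_c\le\min(n_a,n_b)$. For $U$ ($I\times L$), $V$ ($J\times M$) and $W$ ($K\times N$), let $X(U,V,W)$ be the image of $X$ under $U^T\otimes V^T\otimes W^T$. Thus
$$[A,B,C](U,V,W)=[U^TA,V^TB,W^TC].$$
Put $S=LMN$ and $\ell=\ln(3IJKS)$.

**Constants:** We use a small constant $\eta$, chosen in terms of $\kappa$, and then a large constant $\Gamma$, chosen in terms of $\kappa$ and $\eta$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\kappa$. Constants in $O(\cdot)$ may also depend on $\eta$, but not on $\Gamma$. An event is *likely* if it fails with probability $O(S^{-5})$.

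**Khatri-Rao products:** The vector $(P\odot Q)x$ lists the entries of $P\,{\rm diag}(x)Q^T$. Hence $\sigma_{\min}(P\odot Q)\ge\sigma_{\min}(P)\sigma_{\min}(Q)$ for full-column-rank $P,Q$. Also, in any order of the modes,
$$\|P\odot Q\|\le\|P\|_{\rm col}\|Q\|,\qquad \|[P,Q,R]\|\le\|P\odot Q\|\,\|R\|_F. \tag{1}$$

**Random matrices:** A matrix $G$ with $d$ columns is called *Gaussian* if its entries are i.i.d. $\mathcal N(0,1/d)$. We use five standard facts.

- **(F1)** For fixed $H$, we have $\|G^TH\|\le2\|H\|+\|H\|_F/\sqrt d$ and $\|G^TH\|_F\le2\|H\|_F$, except with probability $2e^{-d/2}$ [22, Sec. 10].
- **(F2)** On a fixed $r$-dimensional subspace, $G^T$ preserves norms within factors $1\pm(\sqrt{r/d}+u)$, except with probability $2e^{-du^2/2}$ [23, Ch. 9].
- **(F3)** Suppose $G$ has at most $e^\ell$ rows and $d/(n\ell)$ exceeds an absolute constant. Then the following is likely. For every $n$-sparse $a$ and every $z$, running $j$ iterations of CoSaMP on $G^Ta+z$ gives an $n$-sparse vector within $20\|z\|+2^{-j}\|a\|$ of $a$ [23], [24].
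- **(F4)** Suppose independent positive semidefinite $r\times r$ matrices have norm at most $\rho$, and their expectations sum to the identity. Then their sum has spectrum in $[1/2,2]$, except with probability $2re^{-1/(8\rho)}$ [25].
- **(F5)** A convex $\kappa$-Lipschitz function of independent variables in $[-x_1,x_1]$ exceeds its mean by $u$ with probability at most $e^{-u^2/(8\kappa^2x_1^2)}$ [26, Thm. 6.10].

We always run CoSaMP long enough for the term $2^{-j}\|a\|$ to be absorbed in the stated error.

## III. Results

We first describe the compression matrices. Set $N_0=\lfloor N/2\rfloor$ and
$$t'=\Big\lceil\frac{4\kappa^4}{\eta^2}\Big\rceil,\quad \beta=\frac{\eta}{8\sqrt{t'}},\quad t=\Big\lceil\frac{20\kappa^2}{\beta^2}\ln S\Big\rceil,\quad h=\frac{\eta}{\sqrt t},\quad \nu=\frac{32t}{hN_0}.$$
A *spike variable* has density
$$\nu|x|^{-3}\quad\text{on}\quad 1/\kappa\le|x|\le4\sqrt{n_c}/\beta,$$
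and equals zero with the remaining probability.

Let $m=\lceil\log_2S\rceil+2$. Split the three matrices into independent column blocks $U_0,\dots,U_m$, $V_0,\dots,V_m$ and $W_0,\dots,W_m$. In each mode, block $0$ has half of the columns and every other block has a fraction $1/(2m)$, rounded down. Leftover columns are ignored. The entries of $W_0$ are i.i.d. spike variables, and all other blocks are Gaussian.

**Theorem 1:** For every $\kappa\ge1$ there are constants $\eta,\Gamma>0$ and a decoder with the following property. Suppose that
$$L\ge\Gamma\ell^3n_a,\quad M\ge\Gamma\ell^3n_b,\quad N\ge\Gamma\ell^3n_c,\quad \min(LM,LN,MN)\ge\Gamma\ell^5F. \tag{2}$$
Fix any $X=[A,B,C]\in\mathcal M$ and any error tensor $E$. Draw $U,V,W$ as above, and let $Y=(X+E)(U,V,W)$.

With probability at least $1-S^{-1}-\Gamma\ell^4\|E\|^2$, the following holds for every $\xi\in(0,1)$. Given $Y,U,V,W$ and $\xi$, the decoder returns loadings $\hat A,\hat B,\hat C$ that obey the sparsity bounds and satisfy, after a common column permutation,
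$$\Big(\sum_{f=1}^F\|\hat a_f\circ\hat b_f\circ\hat c_f-a_f\circ b_f\circ c_f\|^2\Big)^{1/2}\le\Gamma\|E\|+\xi. \tag{3}$$
It uses $S^{\Gamma}\,{\rm poly}(I+J+K)\ln(2/\xi)$ operations.

The proof uses five lemmas. The first three locate the components, and the last two support their refinement.

Under (2) we have $\nu=O(\ell^{3/2}/N)$. A spike variable is therefore nonzero with probability at most $\nu\kappa^2\le1/(4n_c)$. In particular, a column $w_k$ of $W_0$ vanishes on any given $n_c$ coordinates with probability at least $3/4$. A spike variable has mean zero and variance $O(\ell^{5/2}/N)$.

Write $\tilde A=U_0^TA$, $\tilde B=V_0^TB$ and $\theta_k=C^Tw_k$. The slabs of the subtensor $(X+E)(U_0,V_0,W_0)$ of $Y$ are
$$Y_k=\tilde A\,{\rm diag}(\theta_k)\tilde B^T+E(U_0,V_0,w_k),\qquad 1\le k\le N_0.$$

**Lemma 1:** (a) On $\mathbb R\setminus\{0\}$, the law of $\theta_k(g)$ has density at most $4\kappa^2\nu|x|^{-3}$.

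(b) It is likely that $\max_k\|\theta_k\|^2\le\alpha$, where $\alpha=O(\ell^{5/2}F/N+\ell n_c)$.

*Proof:* (a) The variable $\theta_k(g)$ is a sum of at most $n_c$ independent terms $w_k(i)c_g(i)$. Away from zero, term $i$ has density at most $\nu c_g(i)^2|x|^{-3}$. Let $z_i$ count the nonzero terms other than term $i$. If the sum equals $x\ne0$, some term $i$ has magnitude at least $|x|/(1+z_i)$. Conditioning on the other terms and summing over $i$ bounds the density by
$$\nu|x|^{-3}\sum_i c_g(i)^2\,\mathbb E(1+z_i)^3 .$$
Each $z_i$ is binomial with mean $\mu\le1/4$, so $\mathbb E(1+z_i)^3\le1+7\mu+6\mu^2+\mu^3<4$.

(b) We have $\mathbb E\|\theta_k\|^2=O(\ell^{5/2}F/N)$. Apply (F5) to $w\mapsto\|C^Tw\|$, with $x_1=4\sqrt{n_c}/\beta$ and $u=\kappa x_1\sqrt{48\ell}$, and take a union bound over $k$. ■

A *query* consists of an anchor slab $k_0$, a set $\mathcal P$ of at most $t$ other slabs, and a set $\mathcal Z$ of at most $t'$ slabs. It assigns to component $g$ the *score* $s_g=|\theta_{k_0}(g)|/\omega_g$, where
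$$\omega_g^2=1+\eta^{-2}\sum_{k\in\mathcal P}\big(\theta_k(g)-\theta_{k_0}(g)\big)^2+\eta^{-2}\sum_{k\in\mathcal Z}\theta_k(g)^2 .$$
A component scores highly if it is prominent in the anchor, has nearly the same coefficient throughout $\mathcal P$, and is nearly absent from $\mathcal Z$. Removing slabs from $\mathcal P$ or $\mathcal Z$ cannot lower a score.

There are superpolynomially many queries. The next lemma shows that every component is isolated by one of them, and that only polynomially many need to be explored.

**Lemma 2:** (a) It is likely that for every $f$ there is a query with $|\mathcal P|=t$ such that
$$s_f\ge\tfrac12,\qquad s_g\le16\kappa\eta\quad\text{for all }g\ne f.$$

(b) The expected number of queries with $\mathcal Z=\emptyset$ and $\max_g s_g\ge2\eta$ is $S^{O(1)}$.

*Proof:* (a) Call $i$ *visible* for $f$ if $|c_f(i)|\ge\beta/(2\sqrt{n_c})$. The squares of the other entries of $c_f$ sum to at most $\beta^2/4$. Say that slab $k$ *marks $f$ at $i$* if $i$ is visible for $f$, $w_k(i)c_f(i)\in[1,1+h]$, and $w_k$ vanishes on the rest of the support of $c_f$.

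The required values of $w_k(i)$ lie in the range of a spike variable. This event therefore has probability $\lambda_fc_f(i)^2$, where $\lambda_f$ does not depend on the visible index $i$, and
$$\lambda_f\ge\tfrac34\nu\int_1^{1+h}x^{-3}dx\ge\frac{\nu h}2=\frac{16t}{N_0}.$$
These events are disjoint for different $i$, so each slab marks $f$ with probability at least $12t/N_0$. By Chernoff's bound, $f$ has at least $t+1$ marks, except with probability $e^{-5t}$.

For $g\ne f$, define
$$\mathcal N_{fg}=\{i:|c_f(i)|\le4\beta|c_g(i)|\}.$$
Suppose $\|c_g|_{\mathcal N_{fg}}\|^2\ge1/3$. With probability at least $\lambda_g\cdot\frac14\cdot\frac34\ge3t/N_0$, a given slab marks $g$ at a point of $\mathcal N_{fg}$ and has no other spike on the support of $c_f$. Hence, except with probability $e^{-3t}$, some slab satisfies
$$\theta_k(g)\ge1,\qquad|\theta_k(f)|\le8\beta. \tag{4}$$

Now fix $f$. Let $k_0$ be its first mark, and let $\mathcal P$ consist of its next $t$ marks. Condition on the set of slabs that mark $f$, and on $w_{k_0}$. The vectors $w_k$, $k\in\mathcal P$, remain independent, each conditioned only on marking $f$.

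Fix $g\ne f$ and put $\rho=\theta_{k_0}(g)/\theta_{k_0}(f)$, so that $|\theta_{k_0}(g)|\le2|\rho|$. If $|\rho|\le\eta$, then $s_g\le2\eta$. Otherwise let
$$\mathcal E=\{i:|c_g(i)-\rho c_f(i)|>|\rho c_f(i)|/(4\kappa)\}.$$

*Case 1: $\|c_f|_{\mathcal E}\|\ge\beta$.* Each $k\in\mathcal P$ marks $f$ at a point of $\mathcal E$ with probability at least $3\beta^2/(4\kappa^2)$. With probability at least $\beta^2/(2\kappa^2)$, it does so and has no other spike on the support of $c_g$. By the choice of $t$, this happens for some $k\in\mathcal P$, except with probability $S^{-10}$. If $i$ is the marked point, then $\theta_k(g)=\theta_k(f)c_g(i)/c_f(i)$, and
$$|\theta_k(g)-\theta_{k_0}(g)|\ge\theta_k(f)\Big|\frac{c_g(i)}{c_f(i)}-\rho\Big|-|\rho|h\ge\frac{|\rho|}{8\kappa}.$$
Thus $s_g\le16\kappa\eta$.

*Case 2: $\|c_f|_{\mathcal E}\|<\beta$.* Outside $\mathcal E$ we have ${\rm sign}(\rho)c_f(i)c_g(i)\ge\frac34|\rho|c_f(i)^2$. Since $\beta\le\eta^2/(16\kappa^2)$,
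$$|\langle c_f,c_g\rangle|\ge\tfrac34\eta(1-\beta^2)-\kappa\beta\ge\eta/2 .$$
As $\|C^Tc_f\|^2\le\kappa^4$, at most $t'$ components $g$ fall in this case.

Let $\bar\rho=\max(1,|\rho|)$. The vector $c_g-\rho c_f$ has norm at least $\bar\rho$, and its part outside $\mathcal E$ has norm at most $\bar\rho/4$. Therefore
$$\|c_g|_{\mathcal E}\|\ge(\tfrac34-\beta)\bar\rho\ge\tfrac23\bar\rho .$$
In particular $|\rho|\le3\kappa/2$. Also $\|c_g|_{\mathcal E\setminus\mathcal N_{fg}}\|\le\|c_f|_{\mathcal E}\|/(4\beta)\le1/4$, so
$$\|c_g|_{\mathcal N_{fg}}\|^2\ge\tfrac49-\tfrac1{16}>\tfrac13 .$$
We may thus add to $\mathcal Z$ a slab satisfying (4), which gives $s_g\le2|\rho|\eta\le3\kappa\eta$.

For the resulting query, $\omega_f^2\le1+\eta^{-2}(th^2+64t'\beta^2)=3$, so $s_f\ge1/2$. The exceptional probabilities sum to $O(F^2S^{-10})$, and $F\le S$.

(b) Fix $g$, $k_0$ and $\mathcal P$ with $|\mathcal P|=j\ge1$, and condition on $x=\theta_{k_0}(g)$. If $s_g\ge2\eta$, then $|x|\ge2\eta$, and $(\theta_k(g))_{k\in\mathcal P}$ lies in the ball of radius $|x|/2$ about $(x,\dots,x)$. This ball has volume at most $(3|x|/\sqrt j)^j$. By Lemma 1(a), the joint density on it is at most $(32\kappa^2\nu|x|^{-3})^j$. The probability is therefore at most $(O(\nu)/\sqrt j)^j$.

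There are at most $(eN_0/j)^j$ choices of $\mathcal P$, and $N_0\nu=O(t^{3/2})$. The expected count for this $j$ is thus at most
$$FN_0\big(O(t)/j\big)^{3j/2}\le FN_0e^{O(t)} .$$
Sum over $j\le t$, add the $N_0$ queries with $j=0$, and use $t=O(\ln S)$. ■

Scores depend on the unknown loadings, but they can be estimated from the data. For a query, let $D$ stack vertically the matrices $(Y_k-Y_{k_0})/\eta$ for $k\in\mathcal P$ and $Y_k/\eta$ for $k\in\mathcal Z$. Define
$$\Sigma={\rm Id}+D^TD,\qquad H=Y_{k_0}\Sigma^{-1/2}.$$

**Lemma 3:** Except with probability $O(S^{-5}+\ell^4\|E\|^2)$, the following holds for every query. There are a set $T\supseteq\{g:s_g\ge\eta\}$ and a matrix $R$ such that
$$\big\|H-\tilde A_T\,{\rm diag}(s_g)_{g\in T}\,R^T\big\|\le\eta, \tag{5}$$
and all $|T|$ singular values of $\tilde A_T$ and of $R$ are $\asymp1$. The same holds for the transposed slabs, with $\tilde B$ in place of $\tilde A$.

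*Proof:* Put $\zeta=\eta/(2\sqrt{t+t'})$ and $\tau=\zeta/(16\kappa^2)$, and let $d_0=\lfloor\min(L,M)/2\rfloor$. We have
$$\mathbb E\|E(U_0,V_0,W_0)\|^2=O(\ell^{5/2})\|E\|^2 .$$
By Markov's inequality, the noise in every slab has norm at most $\zeta/2$, except with probability $O(\ell^4\|E\|^2)$.

Condition on a $W_0$ that satisfies Lemma 1(b), and fix a query. Let $T$ contain those $g$ for which $|\theta_k(g)|\ge\tau$ in some slab of the query. Components outside $T$ have score less than $\tau\le\eta$. By (2) and $n_c\le\min(n_a,n_b)$,
$$|T|\le(1+t+t')\alpha/\tau^2=O(\ell^2\alpha)\le d_0/16 .$$
By (F2), the singular values of $\tilde A_T$ and $\tilde B_T$ lie in $[1/2,2\kappa]$.

For each slab of the query, the matrix $\sum_{g\notin T}\theta_k(g)a_gb_g^T$ has spectral norm at most $\kappa^2\tau$. Its Frobenius norm is at most $\kappa^2\sqrt\alpha\le\kappa^2\tau\sqrt{d_0}$. Two applications of (F1) bound its compression by $8\kappa^2\tau=\zeta/2$. Consequently,
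$$\big\|Y_k-\tilde A_T\,{\rm diag}(\theta_k|_T)\tilde B_T^T\big\|\le\zeta . \tag{6}$$
The Gaussian estimates fail with probability $O(\ell)e^{-d_0/32}$. There are $e^{O(\ell^2)}$ queries and $d_0\gtrsim\Gamma\ell^3$, so it is likely that they hold for all queries at once.

Replacing the slabs by their approximations in (6) changes $D$ by at most $2\zeta\sqrt{t+t'}/\eta=1$ in norm. Let $\Omega={\rm diag}(\omega_g)_{g\in T}$. For any $v$, with $x=\tilde B_T^Tv$, we obtain
$$\|\Sigma^{1/2}v\|^2\asymp\|v\|^2+\sum_{g\in T}(\omega_g^2-1)x(g)^2\asymp\|v\|^2+\|\Omega\tilde B_T^Tv\|^2. \tag{7}$$

Set $R^T=\Omega\tilde B_T^T\Sigma^{-1/2}$. By (7), $\|R\|\lesssim1$. Given any $y$, the minimum-norm solution of $\Omega\tilde B_T^Tv=y$ has $\|v\|\le2\|y\|$. Then $z=\Sigma^{1/2}v$ satisfies $R^Tz=y$, and $\|z\|\lesssim\|y\|$ by (7). Hence $\sigma_{\min}(R)\gtrsim1$.

Finally, apply (6) with $k=k_0$, multiply by $\Sigma^{-1/2}$, and absorb the signs of $\theta_{k_0}$ into $R$. This gives (5). The transposed case is identical. ■

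We turn to the blocks $j\ge1$, which are all Gaussian. If $d,d'$ are their widths in two different modes, then (2) gives
$$\Big(1+\frac F{d'}\Big)\frac{\ell^2}{d}\lesssim\frac1\Gamma. \tag{8}$$
All Gaussian blocks are also wide enough for (F3).

**Lemma 4:** Let $\Phi$ be a linear map from a Euclidean space of dimension at most $e^{3\ell}$ to matrices with $F$ columns. Suppose $\|\Phi(z)x\|\le\Lambda\|z\|\,\|x\|_\infty$ for all $z,x$. Let $\|R\|_{\rm col}\lesssim1$, and let $G$ be Gaussian with $d\le S$ columns. Then it is likely that, for all $z$,
$$\tfrac14\|\Phi(z)R^T\|_F^2-\mu\|z\|^2\le\|\Phi(z)R^TG\|_F^2\le2\|\Phi(z)R^T\|_F^2+\mu\|z\|^2,$$
where $\mu\lesssim\Lambda^2\ell^2/d$.

*Proof:* For column $g_i$ of $G$, define the positive semidefinite matrix $\Sigma_i$ by $z^T\Sigma_iz=\|\Phi(z)R^Tg_i\|^2$. The matrix $\bar\Sigma=\sum_i\mathbb E\Sigma_i$ represents the form $\|\Phi(z)R^T\|_F^2$.

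Let $\chi_i$ be the indicator of $\|R^Tg_i\|_\infty^2\le30\|R\|_{\rm col}^2\ell/d$. It vanishes with probability at most $2Fe^{-15\ell}$, so it is likely that all $\chi_i=1$. Moreover $\|\chi_i\Sigma_i\|\lesssim\Lambda^2\ell/d$.

A nonnegative quadratic form in Gaussian variables has second moment at most three times its squared mean. By the Cauchy–Schwarz inequality, $\Sigma'=\sum_i\mathbb E\chi_i\Sigma_i$ therefore satisfies $\bar\Sigma/2\preceq\Sigma'\preceq\bar\Sigma$.

Take $\mu$ to be a sufficiently large multiple of $\Lambda^2\ell^2/d$. Apply (F4) to the matrices $\chi_i\Sigma_i$ together with $\mu\,{\rm Id}$, split into arbitrarily small deterministic pieces, after multiplying each on both sides by $(\Sigma'+\mu\,{\rm Id})^{-1/2}$. It is then likely that $\sum_i\chi_i\Sigma_i+\mu\,{\rm Id}$ lies between one half and twice $\Sigma'+\mu\,{\rm Id}$. The claim follows. ■

At a triple $(P,Q,R)$, the derivative of the PARAFAC model in the direction $Z=(Z_1,Z_2,Z_3)$ is
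$$\mathcal DZ=[Z_1,Q,R]+[P,Z_2,R]+[P,Q,Z_3]=\sum_f\mathcal D_fZ,$$
where $\mathcal D_fZ$ is the contribution of the $f$-th columns. Call the triple *regular* if its column norms are $\asymp1$ and $\|\mathcal DZ\|^2\asymp\sum_f\|\mathcal D_fZ\|^2$ for all $Z$.

Call $Z$ *normalized* if $z_{1f}\perp p_f$ and $z_{2f}\perp q_f$ for all $f$. Any $Z$ can be normalized without changing any $\mathcal D_fZ$, by moving the parallel parts into $Z_3$. The three terms of $\mathcal D_fZ$ are then orthogonal. So, given the column norms, regularity is equivalent to $\|\mathcal DZ\|\asymp\|Z\|$ for normalized $Z$.

**Lemma 5:** Let $(P,Q,R)$ be a fixed regular triple with spectral norms $\lesssim1$, and let $j\ge1$. Then it is likely that $(U_j^TP,V_j^TQ,W_j^TR)$ is regular.

*Proof:* We compress one mode at a time. Column norms are preserved up to constants by (F2). By (F1), a loading matrix already compressed to $d'$ rows has squared norm $\lesssim1+F/d'$. Since regularity is symmetric in the modes, (8) reduces the claim to one step: replacing $R$ by $G^TR$, where $G$ has $d$ columns and $(\|P\|+\|Q\|)^2\ell^2/d\lesssim1/\Gamma$.

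For normalized $z=(Z_1,Z_2)$, put
$$\Phi(z)=Z_1\odot Q+P\odot Z_2,\qquad\Psi=P\odot Q .$$
Let $\Pi$ project onto the orthogonal complement of the range of $\Psi$. The unfolding of $\mathcal DZ$ is $\Phi(z)R^T+\Psi Z_3^T$. Apply regularity with $z=0$, with $Z_3=0$, and with the $Z_3$ that minimizes $\|\mathcal DZ\|$. This shows that the singular values of $\Psi$ are $\asymp1$, and that
$$\|\Phi(z)R^T\|_F\lesssim\|z\|,\qquad\|\Pi\Phi(z)R^T\|_F\gtrsim\|z\| .$$

Lemma 4 applies to $\Phi$ and $\Pi\Phi$ with $\Lambda=\|P\|+\|Q\|$. For large $\Gamma$, both inequalities thus persist with $R^TG$ in place of $R^T$.

The new derivative unfolds to $\Phi(z)R^TG+\Psi Z_3^T$, whose Frobenius norm is $\lesssim\|Z\|$. Applying $\Pi$ shows that this norm is $\gtrsim\|z\|$. The triangle inequality then shows that it is also $\gtrsim\|Z_3\|_F$. ■

We can now assemble the decoder.

*Proof of Theorem 1:* We may assume $\|E\|\le\eta^2$, since otherwise the probability bound is vacuous for large $\Gamma$. Write $Y^{(j)}=(X+E)(U_j,V_j,W_j)$, which is a subtensor of $Y$. The decoder reads these subtensors in order, so each block is independent of everything computed before it is used.

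*Step 1: Finding the components.* Let $s_{(1)}\ge s_{(2)}\ge\cdots$ be the scores of a query, padded with zeros. By Lemma 3, there is $\gamma\ge1$, depending only on $\kappa$, such that
$$s_{(j)}/\gamma-\eta\le\sigma_j(H)\le\gamma s_{(j)}+\eta .$$
Call the query *live* if $\sigma_1(H)\ge1/(4\gamma)$. Call it *pure* if, in addition, $\sigma_2(H)\le17\kappa\gamma\eta$. For small $\eta$, a query with $s_{(1)}\ge1/2$ is live, and a live query has $s_{(1)}\ge1/(8\gamma^2)\ge2\eta$.

Start from the queries with $\mathcal P=\mathcal Z=\emptyset$. Enlarge $\mathcal P$ one slab at a time in all possible ways, discarding duplicates and queries that are not live. When $|\mathcal P|=t$, try all $S^{O(1)}$ sets $\mathcal Z$, and keep the pure queries.

By Lemma 2(b) and Markov's inequality, it is likely that this costs $S^{O(1)}$ operations. By Lemma 2(a) and the monotonicity of scores, every component has the top score in some pure query that the search finds.

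Conversely, every pure query has $s_{(2)}\lesssim\eta$. Let $f$ have its top score. By (5), $H$ is within $\lesssim\eta$ of a rank-one matrix with range spanned by $\tilde a_f$. Since $\sigma_1(H)\gtrsim1$, its leading left singular vector is within $\lesssim\eta$ of $\pm\tilde a_f/\|\tilde a_f\|$. The transposed slabs have the same scores, so they give the direction of $\tilde b_f$ for the same $f$.

Apply CoSaMP to both vectors and normalize. The normalized columns of $A$ are at least $1/\kappa$ apart, even up to sign, so repeated components can be discarded. We obtain exactly one pair of unit vectors $a_f^0,b_f^0$ for each component.

For the analysis, rescale the true loadings without changing their rank-one terms, so that $\langle a_f,a_f^0\rangle=\langle b_f,b_f^0\rangle=1$. Their singular values remain $\asymp1$ and are at most $2\kappa^3$. Also $\|A-A^0\|_{\rm col}$ and $\|B-B^0\|_{\rm col}$ are at most $\gamma_1\eta$, with $\gamma_1\lesssim1$. Thus $A$ belongs to the known convex set
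$$\mathcal K_A=\big\{\hat A:\ \|\hat A\|\le3\kappa^3,\ \|\hat A-A^0\|_{\rm col}\le2\gamma_1\eta,\ \langle\hat a_f,a_f^0\rangle=1\ \ \forall f\big\}.$$
Define $\mathcal K_B$ likewise. The true loadings satisfy the inequalities with constant slack. Semidefinite programming therefore finds feasible points, and feasible projections accurate to $\eta$, in polynomial time.

*Step 2: The third mode.* Choose $\hat A\in\mathcal K_A$ and $\hat B\in\mathcal K_B$, and put
$$\Psi=(U_1^TA)\odot(V_1^TB),\qquad\hat\Psi=(U_1^T\hat A)\odot(V_1^T\hat B).$$
Let $P,Q$ be fixed matrices with spectral norms $\lesssim1$. Apply Lemma 4 with $\Phi(z)=P\,{\rm diag}(z)$, $R=Q$, $G=V_1$. Apply it again with $\Phi(z)=V_1^TQ\,{\rm diag}(z)$, $R=P$, $G=U_1$. By (F1) and (8), it is likely that for all unit $z$,
$$\tfrac14\|(P\odot Q)z\|-\eta\le\big\|\big((U_1^TP)\odot(V_1^TQ)\big)z\big\|\le2\|(P\odot Q)z\|+\eta .$$
Use this for $(A,B)$, $(A-\hat A,B)$ and $(\hat A,B-\hat B)$. Together with (1), it gives $\|\Psi-\hat\Psi\|\lesssim\eta$ and $\sigma_{\min}(\hat\Psi)\gtrsim1$.

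Hence $\hat\Psi^\dagger\Psi={\rm Id}+\Xi$, where $\|\Xi\|\lesssim\eta$ and $\Xi$ is independent of $W_1$. Multiply the unfolding of $Y^{(1)}$ by $\hat\Psi^\dagger$. By (F1), the result is $({\rm Id}+\Xi)C^TW_1$ up to an error $\lesssim\|E\|$, and its $f$-th row is within $\lesssim\eta$ of $c_f^TW_1$.

CoSaMP now gives $C^0$ with $\|C-C^0\|_{\rm col}\le\gamma_2\eta$, where $\gamma_2\lesssim1$. Set
$$\mathcal K_C=\{\hat C:\|\hat C\|\le3\kappa^3,\ \|\hat C-C^0\|_{\rm col}\le2\gamma_2\eta\},\qquad\mathcal K=\mathcal K_A\times\mathcal K_B\times\mathcal K_C .$$

*Step 3: Reducing the total error.* We first check that every triple in $\mathcal K$ is regular.

There are invertible maps in the three modes, with singular values $\asymp1$, that send the true loadings to coordinate vectors. After these maps, $\mathcal D_fZ$ is supported on positions with at least two indices equal to $f$. These supports are disjoint for different $f$, so the true triple is regular.

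Now let $Z$ be normalized at a point of $\mathcal K$. By (1), moving from that point to the true triple changes $\|\mathcal DZ\|$ by $\lesssim\eta\|Z\|$. Column by column, the same bound holds for $(\sum_f\|\mathcal D_fZ\|^2)^{1/2}$. Regularity on $\mathcal K$ follows for small $\eta$.

Start from any point of $\mathcal K$, and perform one round with each of the blocks $j=2,\dots,m-1$. Let $(\hat A,\hat B,\hat C)$ be the current point, and let $\Delta=(A-\hat A,B-\hat B,C-\hat C)$. Denote their compressions in block $j$ by $(P,Q,R)$ and $\tilde\Delta$. With $\mathcal D$ the derivative at $(P,Q,R)$, define
$$\mathcal JZ=\big(\mathcal DZ,\ (\langle z_{1f},p_f\rangle)_f,\ (\langle z_{2f},q_f\rangle)_f\big).$$
Normalizing $Z$ moves it by at most a constant times the norm of the last two entries. Lemma 5 therefore gives $\sigma_{\min}(\mathcal J)\gtrsim1$. The decoder computes
$$\hat Z=\mathcal J^\dagger\big(Y^{(j)}-[P,Q,R],\,0,\,0\big).$$

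We compare $\hat Z$ with $\tilde\Delta$. The difference $Y^{(j)}-[P,Q,R]-\mathcal D\tilde\Delta$ is the compression of
$$[\Delta_1,\Delta_2,C]+[\Delta_1,\hat B,\Delta_3]+[\hat A,\Delta_2,\Delta_3]+E .$$
By (1), this tensor has norm $\lesssim\eta\|\Delta\|+\|E\|$. It is independent of block $j$, so (F1) gives the same bound after compression.

Next, $a_f-\hat a_f$ is orthogonal to $a_f^0$, so $|\langle a_f-\hat a_f,\hat a_f\rangle|\lesssim\eta\|a_f-\hat a_f\|$. By (F2), applied with distortion $\eta$ to the span of these two vectors, this bound also survives compression. The second mode is identical. It follows that
$$\|\hat Z-\tilde\Delta\|\lesssim\eta\|\Delta\|+\|E\| .$$

The triple $(P,Q,R)+\tilde\Delta$ is the compression of the true, sparse loadings. Apply CoSaMP to every column of $(P,Q,R)+\hat Z$, and project the result onto $\mathcal K$. Exact projection cannot increase the distance to the true triple. For small $\eta$, the new error therefore satisfies
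$$\|\Delta_{\rm new}\|\le\tfrac12\|\Delta\|+\gamma_3\eta,\qquad\gamma_3\lesssim1 .$$
Initially $\|\Delta\|\lesssim\eta\sqrt F$. After the $m-2\ge\log_2S$ rounds, $\|\Delta\|\lesssim\eta$.

*Step 4: Arbitrary accuracy.* The total error is now small enough for one block to serve all remaining iterations. Define $(P,Q,R)$, $\mathcal D$ and $\mathcal J$ as above, using block $m$.

By (F1), the compressed true triple is within $\lesssim\eta$ of $(P,Q,R)$. Rescale it, preserving its rank-one terms, so that it equals $(P,Q,R)+Z^*$ with $Z^*$ normalized. Each scale factor differs from $1$ by at most a constant times the error in that component. Thus $\|Z^*\|\lesssim\eta$.

Define the remainder
$$\mathcal R(Z)=[P+Z_1,Q+Z_2,R+Z_3]-[P,Q,R]-\mathcal DZ .$$
Each of its terms contains at least two of $Z_1,Z_2,Z_3$. By the Cauchy–Schwarz inequality over components, $\mathcal R$ has Lipschitz constant $\lesssim r$ on the ball $\|Z\|\le r\le1$. Starting from $Z^{(0)}=0$, iterate
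$$Z^{(i+1)}=\mathcal J^\dagger\big(Y^{(m)}-[P,Q,R]-\mathcal R(Z^{(i)}),\,0,\,0\big).$$
This map moves $Z^*$ by $\lesssim\|E\|$. On the unit ball we therefore have
$$\|Z^{(i+1)}-Z^*\|\le\gamma_4\max(\|Z^{(i)}\|,\|Z^*\|)\,\|Z^{(i)}-Z^*\|+\gamma_4\|E\|,$$
with $\gamma_4\lesssim1$. For small $\eta$, induction gives
$$\|Z^{(i)}-Z^*\|\le2^{-i}\|Z^*\|+2\gamma_4\|E\| .$$

After $O(\ln(2/\xi))$ iterations, apply CoSaMP to the columns of $(P,Q,R)+Z^{(i)}$. All column norms are $\asymp1$, so (F3) yields (3).

Apart from Lemma 3, we used $O(S^2)$ likely events, none of which depends on $\xi$. This gives the stated probability. The search costs $S^{O(1)}$ operations, and each other operation has cost polynomial in the dimensions and at most linear in $\ln(2/\xi)$. ■

*Remark 1:* Let $n_a=n_b=n_c=n$ and $F=n^2$, and ignore logarithms. Treating $X$ as a sparse vector takes $Fn^3=n^5$ samples. The decomposition guarantees listed in Section I need at least $F^2=n^4$. Theorem 1 uses $n^3$, which is the order of the number of nonzero entries in the loadings.

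*Remark 2:* If $A,B,C$ have orthonormal columns and $U,V,W$ are all Gaussian, the compressed tensor is a sum of $F$ independent Gaussian rank-one terms. The first step of the decoder in [2] then faces the asymmetric version of the problem studied in [9], [10], and gains nothing from sparsity. The spike block avoids that distribution. Sparsity of $C$ is what allows spikes of size $O(\sqrt{n_c})$ to expose every component while keeping the slab energy small in Lemma 1(b).

The next theorem shows that every condition in (2) is necessary, apart from its constant and logarithmic factors.

**Theorem 2:** Let $\kappa>1$ and $n_a,n_b,n_c\ge2$. Assume $I\ge F+n_a$, $J\ge F+n_b$ and $K\ge F+n_c$. Suppose that one of the inequalities
$$L\ge n_a,\quad M\ge n_b,\quad N\ge n_c,\quad\min(LM,LN,MN)\ge F$$
fails. Then, for every distribution of $(U,V,W)$ and every measurable decoder, there is an $X\in\mathcal M$ that is recovered from $X(U,V,W)$ with probability zero.

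*Proof:* By symmetry, it suffices to treat $L<n_a$ and $MN<F$. Let $e_i$ denote the coordinate vectors, and take $b_f=e_f$ and $c_f=e_f$.

If $L<n_a$, let $a_f=e_f$ for $f\ge2$. Let $a_1=x$ be supported on $\{F+1,\dots,F+n_a\}$, with $1<\|x\|<\kappa$. The data depend on $x$ only through $U^Tx$.

If $MN<F$, let $a_f=e_f+x(f)e_{F+1}$, where $x\in\mathbb R^F$ and $\|x\|^2<\kappa^2-1$. Then $A^TA={\rm Id}+xx^T$. The data depend on $x$ only through the $M\times N$ matrix $\sum_fx(f)(V^Te_f)(W^Te_f)^T$.

In both cases, $x$ ranges over an open set that maps injectively into $\mathcal M$, and the data factor through a linear map with a nontrivial kernel. Fix the matrices and the randomness of the decoder. It is correct for at most one point on each line parallel to a fixed kernel vector, and hence only on a null set. By Fubini's theorem, its success probability is zero for almost every $x$. ■

## IV. Discussion

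Theorems 1 and 2 determine, up to logarithmic factors, the formats to which a well-conditioned sparse three-way model can be compressed. Requiring polynomial time and stability costs no more than those factors. The compression remains a single modewise product, chosen without knowledge of the data.

The result has several limits:

- The exponent of the running time depends on $\kappa$ and is large. The decoder establishes tractability, and is not proposed as a practical method.
- Bounded $\kappa$ requires components of comparable strength and a known overall scale.
- The guarantee holds for each fixed $X$ and $E$, rather than for all of them under one draw of the matrices.
- The bound $MN\ge F$ comes from a coordinate shared by all components. Restricted support patterns may allow smaller formats when $F\gg n^2$.

We have not proved that fully Gaussian compression is hard to decode at these sizes. Remark 2 concerns only decoders that first decompose the compressed tensor. We also leave open whether the exponent can be made independent of $\kappa$, and whether the same equivalence between identifiability and efficient recovery holds for four or more modes.
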